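# DECOMPOSABLE DISTRIBUTIONS FOOL AC⁰: A PROOF WITHOUT SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.**

- Sitharam showed that a circuit of size $M$ and depth $d$ on $n$ bits distinguishes an $(m,e)$-decomposable subspace of dimension $k$ from its residue with advantage at most $(M+n^2)(m-k)2^{-e^{1/(d+2)}}$. We give a short proof of this exact bound, from first principles and for all values of the parameters.

  The original proof rests on Håstad's correlation bound, and hence on the switching lemma. Ours uses one inequality about waiting times and a short eigenvector argument of Huang. Both are proved here.

- The same inequality shows that depth $d$ circuits for parity need $2^{n^{1/(d-1)}}/(32n)$ gates, which is optimal up to a factor polynomial in $n$.

**Key words.** Constant depth circuits; Pseudorandomness; Parity; Waiting times.

**Subject classifications.** 68Q06, 68Q17.

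## 1. Introduction

Generators that fool $AC^0$ have long been built on the hardness of parity [12]. Sitharam [15] found a general condition, *decomposability*, under which a subspace of $\mathbb F_2^n$ is such a generator. The subspace must grow one dimension at a time, and each added coset must contain many vectors whose supports overlap little. The main theorem of that paper (Theorem 3.8 there) bounds the change in a circuit's acceptance probability along such a chain.

The proof in [15] is a reduction to Håstad's bound [5] on the correlation of a circuit with parity. The difficulty lies in that bound: for the subspace of even weight vectors, the theorem is itself a correlation bound for parity. A shorter reduction would therefore simplify little, and the question to ask is the following.

- $\star$ Does the whole theorem, including the correlation bound inside it, have a short direct proof?

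The known routes are these. The switching lemma has a compact proof by Razborov's encoding of canonical decision trees (see [1], [18]). One then puts the circuit in layered form, and restricts and rewrites it once per layer. When the chain ends at $\mathbb F_2^n$, one can instead use the theorem that bounded independence fools $AC^0$ ([2], [17]), but its proofs also rest on switching lemmas. Polynomial approximation ([14], [16]) avoids switching, but gives exponents near $1/(2d)$. Korten's recent top-down method [10] avoids it too. His lower bounds are stated for exact computation, and the version with the right exponent needs an additional analytic lemma on "light patterns."

We answer $\star$ as follows. Measure the distance from a point to a set by the expected number of random coordinates that must be freed before the point can be moved into the set. This distance is nearly symmetric: if all points of a set $B$ of density $2^{-t}$ are within $K$ of $A$, then some point of $A$ is within $(t+3)K$ of $B$. Hence, if we discard a $2^{-t}$ fraction of the inputs at each gate, the surviving 0-inputs and 1-inputs of every gate stay far apart. A function with this property has little correlation with parity. The argument uses no decision trees, encodings, normal forms or depth reduction.

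It also accounts for the constants. Håstad's bound is quoted in [15] without the constant factor that the switching lemma puts in the exponent. We obtain the inequality of [15] as printed, for every $n$, $M$ and $d$, without assuming that form of the bound.

The closest earlier work is [10]. Our distance is an averaged form of the limit conditions of [7], [3] and [10]. Lemma 3.2 is the counterpart of Korten's mirror set lemma, and the use of two independent random subcubes comes from his proof. That lemma must produce a large set of points. Ours need only produce one, because we work upward and measure distances among surviving inputs only. This observation, and the exchange of indices that proves Lemma 3.2, are the main new steps.

The other ingredients are borrowed. Lemma 3.1 adapts the coding lemma of Paturi, Pudlák and Zane [13] to a nested family of sets. Charging a few inputs to each gate is the scheme of Razborov's approximation method [14]. Lemma 3.4 applies Huang's argument [8] to a random set of directions; related uses of sensitivity appear in [4]. The telescoping along the chain is Sitharam's.

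Section 2 defines the distance. Section 3 proves the theorem. Section 4 draws two consequences.

## 2. Background and conventions

Circuits have $\wedge$ and $\vee$ gates of unbounded fan-in, with literals at the leaves unless stated otherwise. The *size* is the number of gates. The *height* of a node is the largest number of gates on a path ending at it, and the *depth* is the height of the output. Boolean functions take the values 0 and 1.

We write $\log$ for $\log_2$ and $c_+$ for $\max(c,0)$. As in [15], the letter $e$ is an integer parameter. The unit vectors of $\mathbb F_2^e$ are $u_1,\dots,u_e$, and $x+u_i$ is the *neighbor* of $x$ in direction $i$. The Hamming weight of $x$ is $|x|$. The *density* of $A\subseteq\mathbb F_2^e$ is $\mu(A)=|A|/2^e$. The average of $f$ over a set $S$ is $\mathbb E_S f$.

Let $i_1,i_2,\dots$ be independent and uniform in $\{1,\dots,e\}$. Put $I_b=\operatorname{span}(u_{i_1},\dots,u_{i_b})$, with $I_0=\{0\}$. The *waiting time* and the *distance* from $x$ to $A$ are

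$$T(x,A)=\min\{b\ge0: x\in A+I_b\},\qquad D(x,A)=\mathbb E\,T(x,A)=\sum_{b\ge0}\Pr[x\notin A+I_b].$$

The distance is finite unless $A$ is empty.

**FACT 2.1.** *The distance has the following properties.*

*(i) Shrinking $A$ does not decrease $D(x,A)$.*

*(ii) If $g$ depends on at most $w$ coordinates, and $g(y)\ne g(x)$ for all $y\in A$, then $D(x,A)\ge e/w$.*

*(iii) If $x$ has $s\ge1$ neighbors in $A$, then $D(x,A)\le e/s$.*

*(iv) The time $T=T(x,A)$ satisfies $\mathbb E[T(T+1)/2]\le D(x,A)^2$.*

PROOF. Part (i) is immediate. Parts (ii) and (iii) hold because the expected wait for one of $s$ specified indices is $e/s$. For (iv), write $T(T+1)/2=\sum_{a\ge0}(T-a)_+$. Given $T>a$, the remaining time $T-a$ is at most the waiting time for the fresh sequence $i_{a+1},i_{a+2},\dots$. So $\mathbb E(T-a)_+\le\Pr[T>a]\,D(x,A)$. Sum over $a$. □

## 3. Decomposable distributions

Our goal is Theorem 3.6. The first two lemmas show that the distance is nearly symmetric. The third applies this to circuits, and the fourth is used to pass to parity.

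**LEMMA 3.1.** *Fix the sequence $i_1,i_2,\dots$. Let $F_0\subseteq F_1\subseteq\cdots\subseteq\mathbb F_2^e$, where each $F_b$ is a union of cosets of $I_b$. Put*

$$N(z)=\#\{b\ge0:\ z\in F_b,\ z+u_{i_{b+1}}\notin F_b\}.$$

*Then $\Pr[N(z)\ge q]\le2^{-q}$ for uniform $z\in\mathbb F_2^e$ and every integer $q\ge0$.*

PROOF. Only the finitely many $b$ with $I_b\ne I_{b+1}$ can be counted. Reveal the cosets $z+I_b$ in order of decreasing $b$. At each such step, a fair coin chooses one of the two halves of $z+I_{b+1}$.

Call the step *critical* if exactly one half lies in $F_b$. This is known before the toss, and only critical steps can be counted. If the coin chooses the half in $F_b$, the step is counted. Otherwise $z$ lies outside $F_b,F_{b-1},\dots,F_0$, and nothing more is counted. So $N(z)\ge q$ requires winning each of the first $q$ critical tosses. □

**LEMMA 3.2.** *Let $A,B\subseteq\mathbb F_2^e$ and $K>0$. Suppose that $\mu(B)\ge2^{-t}$, and that $D(x,A)\le K$ for every $x\in B$. Then $D(y,B)<(t+3)K$ for some $y\in A$.*

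PROOF. Take a uniform $x\in B$ and two random index sequences $(i_b)$ and $(j_a)$, all independent. Let $I_b$ and $J_a$ be their spans. Let $T$ be the first $a$ for which $x+J_a$ meets $A$, and let $y$ be the lexicographically first point of $A\cap(x+J_T)$. Then $y$ is independent of $(i_b)$. We bound $\mathbb E\,D(y,B)$ using the sets

$$F_{a,b}=\{z:\ z+J_a\subseteq B+I_b\}.$$

Always $x\in F_{0,b}$. If $y\notin B+I_b$, then $x\notin F_{T,b}$, so $x\in F_{a,b}\setminus F_{a+1,b}$ for some $a<T$. A point $z$ lies in $F_{a+1,b}$ exactly when both $z$ and $z+u_{j_{a+1}}$ lie in $F_{a,b}$. Therefore

$$\mathbb E\,D(y,B)\le\sum_{a,b\ge0}\Pr\big[\,a<T,\ \ x\in F_{a,b},\ \ x+u_{j_{a+1}}\notin F_{a,b}\,\big].$$

The event $a<T$ and the set $F_{a,b}$ are determined by $x$, $j_1,\dots,j_a$ and $i_1,\dots,i_b$. Given these, $j_{a+1}$ and $i_{b+1}$ are both uniform. *So we may replace $j_{a+1}$ by $i_{b+1}$ in each term.* Summing over $b$ then gives

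$$\mathbb E\,D(y,B)\le\mathbb E\sum_{a<T}N_a, \tag{3.1}$$

where $N_a$ is the count $N(x)$ of Lemma 3.1 for the family $F_{a,0}\subseteq F_{a,1}\subseteq\cdots$. That lemma applies to each fixed pair of sequences. Since $x$ is uniform on a set of density at least $2^{-t}$, it gives $\Pr[N_a>\sigma]\le2^{t-\sigma}$ for all real $\sigma\ge0$.

It remains to sum. Put $\lambda=1/\ln2<3/2$ and $\tau_a=t+\lambda(a+1)/K$, and use $N_a\le\tau_a+(N_a-\tau_a)_+$. By the hypothesis and Fact 2.1(iv),

$$\mathbb E\sum_{a<T}\tau_a=t\,\mathbb E T+\frac{\lambda}{K}\,\mathbb E\frac{T(T+1)}2\le(t+\lambda)K.$$

By the tail bound,

$$\sum_{a\ge0}\mathbb E(N_a-\tau_a)_+\le\sum_{a\ge0}\int_{\tau_a}^\infty2^{t-\sigma}\,d\sigma=\lambda\sum_{a\ge1}\exp(-a/K)\le\lambda K.$$

Thus (3.1) is at most $(t+2\lambda)K<(t+3)K$. □

**LEMMA 3.3.** *Consider a circuit of size $M$ on $\mathbb F_2^e$ whose leaves are Boolean functions of at most $w$ coordinates each, where $w\ge1$. For every $t\ge0$ there is a set $G$ with $\mu(G)\ge1-M2^{-t}$ such that, for every node $g$ of height $h$ and every $x\in G$,*

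$$D\big(x,\{y\in G:g(y)\ne g(x)\}\big)\ \ge\ K_h:=\frac{e}{w(t+3)^h}. \tag{3.2}$$

*In particular, by Fact 2.1(iii), at most $w(t+3)^h$ neighbors $y\in G$ of $x$ have $g(y)\neq g(x)$.*

PROOF. Start with $G=\mathbb F_2^e$. The leaves satisfy (3.2) by Fact 2.1(ii). We treat the gates in order of height, deleting points from $G$ as we go. By Fact 2.1(i), deletions preserve the inequalities already obtained.

Let $g$ be an $\vee$ gate of height $h$; for an $\wedge$ gate, exchange 0 and 1. Split the current $G$ into the set $A$ where $g=1$ and the set $Z$ where $g=0$. For each $y\in A$, some child of $g$ is 1 at $y$ and 0 throughout $Z$. So $D(y,Z)\ge K_{h-1}\ge K_h$.

The only points that violate (3.2) are therefore those of

$$B=\{x\in Z:D(x,A)<K_h\}.$$

If $\mu(B)\ge2^{-t}$, Lemma 3.2 gives a point $y\in A$ with

$$D(y,Z)\le D(y,B)<(t+3)K_h=K_{h-1},$$

a contradiction. So $\mu(B)<2^{-t}$, and we delete $B$. □

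**LEMMA 3.4.** *Suppose that every point of $Y\subseteq\mathbb F_2^e$ has at most $s$ neighbors in $Y$. If $r$ is a positive integer with $r^2\le e$ and $6rs\le e$, then $\mu(Y)\le\frac12+2^{-r}$.*

PROOF. Choose a uniformly random set $R$ of $r^2$ directions. Since $r!\ge(r/3)^r$, a given point of $Y$ has $r$ or more neighbors in $Y$ along $R$ with probability at most

$$\frac{s^r}{r!}\Big(\frac{r^2}{e}\Big)^r\le\Big(\frac{3rs}{e}\Big)^r\le2^{-r}.$$

Fix an $R$ for which these points have density at most $2^{-r}$, and remove them to get $Y'$. We show that $\mu(Y')\le\frac12$ by Huang's argument.

On real functions on $\mathbb F_2^e$, define

$$(H_i\varphi)(x)=(-1)^{x_1+\dots+x_{i-1}}\varphi(x+u_i).$$

These operators square to the identity and anticommute, so $H=\sum_{i\in R}H_i$ satisfies $H^2=r^2\,\mathrm{Id}$. Hence one of its eigenspaces, for $r$ or for $-r$, has dimension at least $2^{e-1}$. If $|Y'|>2^{e-1}$, that eigenspace contains a nonzero $\varphi$ supported on $Y'$. At a point $x$ maximizing $|\varphi|$ we then have $r|\varphi(x)|=|(H\varphi)(x)|\le(r-1)|\varphi(x)|$, which is impossible. □

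We now recall Sitharam's definition. In [15] it is phrased with bases of the spaces $S_i$, whose even and odd combinations form $S_{i-1}$ and $S_i\setminus S_{i-1}$ respectively. We will not need the bases.

**DEFINITION 3.5.** *Vectors in $\mathbb F_2^n$ are* **almost disjoint** *if no coordinate equals 1 in more than $\log n$ of them. A subspace $S$ of dimension $k$ is* **$(m,e)$-decomposable** *if there is a chain of subspaces*

$$S=S_0\subset S_1\subset\dots\subset S_{m-k},\qquad\dim S_i=k+i,$$

*in which each $S_i\setminus S_{i-1}$ contains $e$ independent, almost disjoint vectors. The space $S_{m-k}$ is the* **residue**. *When $m=n$, we call $S$* **$e$-wise decomposable**.

**THEOREM 3.6** ([15, Theorem 3.8]). *Suppose that $S\subseteq\mathbb F_2^n$ has dimension $k$ and is $(m,e)$-decomposable with residue $S_{m-k}$. Then every $f$ with a circuit of size $M$ and depth $d$ satisfies*

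$$\big|\mathbb E_Sf-\mathbb E_{S_{m-k}}f\big|\le(M+n^2)(m-k)\,2^{-e^{1/(d+2)}}.$$

*For $e$-wise decomposable $S$, the second average is over all of $\mathbb F_2^n$.*

PROOF. Put $t=e^{1/(d+2)}$ and $w=\log n$. It suffices to show that each step of the chain changes the average by at most $(M+n^2)2^{-t}$. This is trivial if $t\le2w$, so assume $t>2w$.

*One step of the chain.* Let $v^1,\dots,v^e$ be the given vectors in $S_i\setminus S_{i-1}$. Let $\chi$ be the character of $S_i$ that is $1$ on $S_{i-1}$ and $-1$ elsewhere. For $y\in S_i$ and $z\in\mathbb F_2^e$, put $g_y(z)=f(y+\sum_jz_jv^j)$. Translating a uniform $y\in S_i$ by $\sum_jz_jv^j$ leaves it uniform, so

$$\mathbb E_{S_{i-1}}f-\mathbb E_{S_i}f=\mathbb E_{S_i}[f\chi]=\mathbb E_{y\in S_i}\Big[\chi(y)\,\mathbb E_z\big[g_y(z)(-1)^{|z|}\big]\Big].$$

Fix $y$ and write $g=g_y$. We must bound $\delta=|\mathbb E_z[g(z)(-1)^{|z|}]|$.

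*The correlation.* By almost disjointness, each leaf of the circuit for $f$ depends on at most $w$ coordinates of $z$. Let $G$ be the set given by Lemma 3.3. The function $g$ agrees with parity, or with its negation, on a set $X$ of density $\frac12+\delta$. Neighbors within $X$ have different values of $g$. So each point of $X\cap G$ has at most $s=w(t+3)^d$ neighbors in $X\cap G$. Lemma 3.4, with $r=\lceil t-2w\rceil$, gives

$$\tfrac12+\delta-M2^{-t}\le\mu(X\cap G)\le\tfrac12+2^{-r}\le\tfrac12+n^22^{-t}.$$

This is the required bound on $\delta$.

*The hypotheses of Lemma 3.4.* The vectors $v^j$ are independent and almost disjoint, so $e\le n$ and $w\ge1$. Hence $t>2$, and then

$$t>2w\ge2(d+2)\log t>4.$$

Also $1\le r\le t+1-2w\le t$, so $r^2\le e$. Since $rw\le w(t+1-2w)\le(t+1)^2/8$,

$$\frac{6rs}{e}\le\frac34\Big(1+\frac1t\Big)^2\Big(1+\frac3t\Big)^d\le\frac34\exp\Big(\frac{3d+2}{t}\Big)\le\frac34\exp\Big(\frac{3}{2\log t}-\frac4t\Big).$$

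With $j=\lfloor\log t\rfloor\ge2$, the last exponent is at most $3/(2j)-2^{1-j}$. This equals $1/4$ for $j=2,3,4$ and is smaller for $j\ge5$. As $\frac34\exp(\frac14)<1$, we have $6rs\le e$. □

**REMARK 3.7.** *Suppose that each coordinate may lie in up to $w\ge1$ of the vectors, with $w$ arbitrary. The same proof gives the bound $(m-k)(M2^{-t}+2^{-r})$ for every $t\ge0$ and positive integer $r$ such that $r^2\le e$ and $6rw(t+3)^d\le e$. Thus overlap costs one factor of $w$, where [15, Remark 3.9] pays for it with additional depth.*

## 4. Pseudorandom generators and lower bounds

Taking $m=n$ in Theorem 3.6 gives the generator.

**THEOREM 4.1.** *Let $0<\varepsilon<1$, and let $S\subseteq\mathbb F_2^n$ be $e$-wise decomposable with*

$$e\ge\big(\log(n(M+n^2)/\varepsilon)\big)^{d+2}.$$

*Then $|\mathbb E_Sf-\mathbb E_{\mathbb F_2^n}f|\le\varepsilon$ for every $f$ with a circuit of size $M$ and depth $d$.*

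The corresponding corollary in [15] (Theorem 4.1 there) is printed with $e=(3\log n+\log M)^d$ and $\varepsilon=1/n$. That value of $e$ is too small. For $n=16$, the hyperplane $x_1+x_2+x_3=0$ is 12-wise decomposable: take the vectors $u_{1+(j\bmod3)}+u_j$ for $4\le j\le15$. Yet the single gate $x_1\wedge x_2\wedge x_3$ distinguishes it from uniform with advantage $1/8$.

The learning algorithm of [15] combines the main theorem with the Fourier tail bound of [11], which we do not reprove.

Lemma 3.3 alone gives a lower bound for computing parity exactly.

**THEOREM 4.2.** *For $d\ge2$, a depth $d$ circuit for the parity of $n$ bits has size $M\ge2^{n^{1/(d-1)}}/(32n)$.*

PROOF. Suppose that the output is an $\vee$ gate; the other case is dual. Apply Lemma 3.3 with $e=n$, $w=1$ and $t=\log(4nM)$. At most $2^n/(4n)$ points lie outside $G$, and each is equal or adjacent to at most $n$ accepted inputs. There are $2^{n-1}$ accepted inputs, so one of them lies in $G$ together with all its neighbors. Some child of the output is 1 at this input and 0 at all $n$ neighbors. Hence $n\le(t+3)^{d-1}=(\log(32nM))^{d-1}$. □

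The usual divide and conquer circuits have size $n^{O(1)}2^{n^{1/(d-1)}}$, so the constant 1 in the exponent is optimal for fixed $d$. For $d=3$ this constant is due to [13]. We know of no earlier proof of it for unrestricted circuits of depth $d\ge4$.

**OPEN QUESTION 4.3.** *Refinements of the switching lemma ([6], [9]) bound the correlation with parity by $2^{-\Omega(n/(\log M)^{d-1})}$ for fixed $d$. This is more than Theorem 3.6 needs, and our argument does not reach it, because the same parameter $t$ controls both the discarded inputs and the loss per layer. Can waiting times give this bound as well?*
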